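\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Monte Carlo Error in Bootstrap Bias Corrections for Ensemble Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies how many trees are needed by the bias-corrected random forest of Hooker and Mentch. With $B$ trees in the original ensemble and $B_o$ in the correction, they bounded the mean squared Monte Carlo error by a multiple of $(1/B+1/B_o)\log n$ and conjectured that the logarithm is not sharp. For axis-aligned trees with arbitrary split rules and a covariate density bounded above and below, we replace $\log n$ by $\log\log n$ at every test point and show that this order is optimal. We also find that the $1/B$ term rests on an unstated assumption, namely that the splits in the correction do not react to the randomness of the original ensemble. Without it the bound is false, even for CART stumps. For trees grown on $m$ observations the error can be of order $m/B$, and we prove upper bounds of this order, up to powers of $\log\log n$, for a smoothed residual bootstrap and for the unmodified algorithm with small subsamples.
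\end{abstract}

\section{Introduction}

This paper concerns the error that comes from using finitely many trees in a bias-corrected ensemble. Hooker and Mentch \cite{HM} proposed reducing the bias of a random forest (RF) \cite{Breiman} with $B$ trees by building $B_o$ further trees, each on its own residual bootstrap sample. For $n$ observations with regression function $F$ and Gaussian noise of variance $\sigma^2$, their main theorem compares the resulting prediction with its infinite version:
\begin{equation}\label{eq:HM}
E\left(\hat F^c_{BB_o}(x)-\hat F^c_\infty(x)\right)^2\le\left(\frac{64}{B}+\frac{80}{B_o}\right)\left[\|F\|_\infty^2+\sigma^2(1+4\log n)\right].
\end{equation}
(The superscript on $\hat F^c_\infty$ is missing from their statement but present in their proof.) The bracket is the one in Scornet's bound for an uncorrected forest \cite[Theorem 3.3]{Scornet}. It arises from bounding each tree by the largest response, and \cite{HM} conjectured that the logarithm can be improved.

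Other studies of finite ensembles, such as \cite{WHE,Lopes,LWL}, treat trees that are independent given the data. Here the second ensemble is trained on the output of the first. The closest analysis of such a procedure is that of Ghosal and Hooker \cite{GH} for boosted forests, which assumes that the variability of the first forest has a negligible effect on the second. We know of no published improvement of \eqref{eq:HM}.

We make two contributions. First, we replace $4\log n$ in \eqref{eq:HM} by $2\log\Lambda$, where $\Lambda\le n^2$ measures how freely a tree can choose which responses to average. For trees whose splits ignore the responses, $\Lambda=1$. For all axis-aligned trees, including fully grown CART trees on bootstrap samples, $\Lambda$ is polylogarithmic under a standard condition on the covariates. This proves the conjecture under that condition, with a factor $\log\log n$ that is optimal over this class of trees. With no condition on the covariates, $\log n$ cannot be improved.

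Second, we examine the dependence between the two ensembles. The proof of \eqref{eq:HM} takes the weights of a residual bootstrap tree to be unaffected by the seeds of the original forest. This fails when the splits are chosen from the bootstrap responses, as they are in RF. We show that the $1/B_o$ term and our improvement of it remain valid in this case, but that the $1/B$ term does not: with $B=B_o=n$ the error need not tend to zero. We then give bounds that allow for this dependence.

Several of our tools are borrowed. The inequality behind $\Lambda$ is a form of the maximal leakage bound of \cite{EGI}; see also \cite{RZ}. The geometry of boxes around a test point is that of the potential nearest neighbors of \cite{LinJeon} and \cite{BiauDevroye}. Our counterexample exploits the instability of hard decisions near a tie, studied for bagging in \cite{BY}. Perturbing a few observations to gain independence is familiar from stability arguments such as those of \cite{DW}.

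\section{The Residual Bootstrap for Ensembles}

Let $X_1,\ldots,X_n$, $n\ge3$, be independent with law $\mu$ on $\mathbb R^p$, and let
\[
Y_i=F(X_i)+\epsilon_i,\qquad \|F\|_\infty<\infty,
\]
where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the covariates, and $\sigma>0$. We fix a test point $x$.

Each tree uses a resample of size $m$, drawn with replacement ($m\le n$) or without replacement ($m\le0.7n$). We write $N_i$ for the number of times that observation $i$ is drawn and $I=\{i:N_i>0\}$. In both cases $\pi=P(i\notin I)\ge8/27$. A {\em seed} $\Omega$, independent of the data, consists of the resample and any further, independent randomization. Given responses $y$, the learner sees only the resampled pairs $(X_i,y_i)$ and this further randomization. It predicts
\[
T_z(y,\Omega)=\sum_{i\in I}W_i(z;y,\Omega)\,y_i
\]
at a point $z$, where the weights are nonnegative and sum to one, and $W_i=0$ for $i\notin I$. Their dependence on the covariates is suppressed, and their dependence on the responses may be arbitrary. All functions below are taken to be measurable.

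The original ensemble and its infinite version are
\[
\hat F_B(z)=\frac1B\sum_{b=1}^BT_z(Y,\Omega_b),\qquad \hat F_\infty(z)=E_\Omega T_z(Y,\Omega),
\]
where $E_\Omega$ averages over the seed only. For $t\in\{B,\infty\}$ put $f_i^t=\hat F_t(X_i)$. The out of bag prediction $g_j^B$ is the average of $T_{X_j}(Y,\Omega_b)$ over the trees that omit $j$, or zero if there are none. Its limit is $g_j^\infty=E_\Omega[T_{X_j}(Y,\Omega)\mid j\notin I]$. The correction proceeds as follows.
\begin{enumerate}
\item Draw a second-stage seed $\Omega^o=(\Omega',J,Z)$. Here $\Omega'$ is a new seed with resampled set $I'$, the indices $J_1,\ldots,J_n$ are uniform on $\{1,\ldots,n\}$, and $Z_1,\ldots,Z_n$ are standard normal, all independently.
\item Form the responses $y^B$, where
\begin{equation}\label{eq:resp}
y_i^t=f_i^t+\left(Y_{J_i}-g^t_{J_i}\right)+hZ_i,
\end{equation}
and obtain from them a tree prediction $T^o$ at $x$.
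\item Repeat this $B_o$ times independently, and let $\hat F^c_{BB_o}(x)$ be $2\hat F_B(x)$ minus the average of the $B_o$ predictions.
\end{enumerate}
The algorithm of \cite{HM} has $h=0$, which we assume unless stated otherwise. Taking $h>0$ gives a smoothed bootstrap \cite{Efron}. The proof in \cite{HM} uses in-sample residuals; all our arguments also apply to these on replacing $g$ by $f$.

\section{Regrown and Refitted Trees}

There are two ways of obtaining $T^o$. A {\em regrown} tree chooses its splits from the bootstrap responses, so that $T^o=T_x(y^B,\Omega')$. This is the procedure proposed in \cite{HM}. A {\em refitted} tree uses those responses only for its leaf values:
\[
T^o=\sum_iW_i(x;y^*,\Omega')\,y_i^B,
\]
where $y^*$ is any function of the data and $\Omega^o$, for instance $Y$ or $y^\infty$. The weights then do not involve $\Omega_1,\ldots,\Omega_B$, which is the property on which the proof in \cite{HM} relies. The two versions coincide when the splits ignore the responses.

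In either version let $G_B=E_{\Omega^o}T^o$, let $G_\infty$ be the same quantity with $y^\infty$ in place of $y^B$, and set
\[
\hat F^c_{B\infty}(x)=2\hat F_B(x)-G_B,\qquad \hat F^c_\infty(x)=2\hat F_\infty(x)-G_\infty.
\]
Given the data and the original ensemble, the second-stage trees are independent with mean $G_B$. Omitting the argument $x$, we therefore have
\begin{equation}\label{eq:split}
E(\hat F^c_{BB_o}-\hat F^c_\infty)^2=\frac{E\,\mathrm{Var}_{\Omega^o}T^o}{B_o}+E(\hat F^c_{B\infty}-\hat F^c_\infty)^2,
\end{equation}
and the first term on the right equals $E(\hat F^c_{BB_o}-\hat F^c_{B\infty})^2$.

To measure the adaptivity of the learner, define
\[
w_i(z,\Omega)=\sup_yW_i(z;y,\Omega),\qquad\lambda(z,\Omega)=\sum_iw_i(z,\Omega)\in[1,m].
\]
These depend on the covariates and the seed but not on the noise. With $\Omega$ and $\Omega'$ independent, let $\Lambda$ be the largest of
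\begin{equation}\label{eq:Lambda}
E\sum_iw_i(x,\Omega')\lambda(X_i,\Omega),\quad E[\lambda(x,\Omega')\lambda(X_1,\Omega)],\quad E[\lambda(x,\Omega')\lambda(X_1,\Omega)\mid1\notin I].
\end{equation}
Our replacement for the bracket in \eqref{eq:HM} is
\[
L=\|F\|_\infty^2+\sigma^2(1+2\log\Lambda).
\]

\section{Error Bounds and Computational Costs}

We begin with the strengthening of \eqref{eq:HM}. All proofs are in the appendices.

\begin{thm}\label{thm:main}
For every learner, with regrown or refitted trees,
\[
E\left(\hat F^c_{BB_o}(x)-\hat F^c_{B\infty}(x)\right)^2\le\frac{18L}{B_o}.
\]
With refitted trees, in addition,
\[
E\left(\hat F^c_{BB_o}(x)-\hat F^c_\infty(x)\right)^2\le\left(\frac{64}B+\frac{18}{B_o}\right)L.
\]
\end{thm}

Since $\Lambda\le m^2\le n^2$, this contains \eqref{eq:HM} for refitted trees. If the weights do not depend on the responses, then $\Lambda=1$ and the logarithm disappears.

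We call a learner an {\em axis-aligned tree} if it partitions $\mathbb R^p$ into boxes, each holding at least one resampled point, and predicts the mean of the resampled responses in each box, counted with multiplicity. We place no restriction on how the boxes are chosen.

\begin{thm}\label{thm:boxes}
Suppose that $\mu$ has a density with values in $[c_1,c_2]$, $c_1>0$, with respect to some product probability measure, and let $\rho=c_2/c_1$. Then for every axis-aligned tree and every $x$,
\[
\Lambda\le48\rho^2(1+2\log m)^{2p},
\]
and hence
\[
L\le\|F\|_\infty^2+\sigma^2\left[9+4\log\rho+4p\log(1+2\log m)\right].
\]
\end{thm}

Thus $L=O(\log\log n)$ in fixed dimension. Independent features, whether discrete or continuous, have $\rho=1$.

For regrown trees we must also control the effect of the original ensemble on the splits. Call a learner {\em $K$-polyhedral}, $K\ge1$, if for all covariates and seeds the weights at $x$ are locally constant in $y\in\mathbb R^I$ outside a union of at most $K$ hyperplanes.

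CART has this property with $K=p^2m^{2p+2}$, with or without random feature selection, when it stops on node size, depth or constant responses and breaks ties using the covariates and the seed. Indeed, boxes cut out at most $m^{2p}$ nonempty subsets of the resample, and each subset has at most $p(m-1)$ splits. The gain of a split is the square of a linear form in $y$, so a comparison of two splits contributes at most two hyperplanes. The hyperplanes $y_i=y_k$ add fewer than $m^2$.

\begin{thm}\label{thm:regrown}
Let the trees be regrown.
\begin{enumerate}[(a)]
\item If $0<h\le\sigma$, then for every learner and an absolute constant $C$,
\[
E\left(\hat F^c_{BB_o}(x)-\hat F^c_\infty(x)\right)^2\le C\left(\frac{L^2}{h^2}\,\frac mB+\frac L{B_o}\right).
\]
\item If $h=0$, the learner is $K$-polyhedral and $K^4m^2\log^3n\le n$, then
\[
E\left(\hat F^c_{BB_o}(x)-\hat F^c_\infty(x)\right)^2\le C\left(\frac{L^2}{\sigma^2}\,\frac mB+\frac L{B_o}+\frac{\sigma^2K^4m^5\log^3n}{n^2}\right),
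\]
where $C$ depends only on $\|F\|_\infty/\sigma$.
\end{enumerate}
\end{thm}

Part (a) covers the full bootstrap $m=n$; its target is the infinite ensemble with the same $h$. Part (b) covers the algorithm of \cite{HM} without modification. For CART in fixed dimension with $m\le n^{1/(8p+14)}$, its condition holds for large $n$ and its last term is $o(1/n)$. Under the covariate condition of Theorem \ref{thm:boxes}, the Monte Carlo error is then $o(1/n)$ as soon as $B_o\gg n\log\log n$ and $B\gg mn(\log\log n)^2$. The larger requirement falls on the original ensemble.

\section{Two Case Studies}

In this section we show that neither $\log\log n$ nor the factor $m$ can be avoided in general.

For the first example take $F=0$, $x=0$ and subsamples of size $m=\lfloor n^{1/4}\rfloor$ drawn without replacement. Among the resampled points that are minimal in the coordinatewise order, the learner selects the one with the largest or the smallest response, according to a fair coin. It cuts at each coordinate of this point in turn, omitting cuts with an empty side, so that the leaf containing the origin holds this point alone. This is an axis-aligned tree.

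\begin{thm}\label{thm:sharp}
Use this learner with regrown trees, or with refitted trees and $y_i^*=Y_{J_i}$. As $n\to\infty$, uniformly in $B$ and $B_o$, the quantity $B_oE(\hat F^c_{BB_o}(0)-\hat F^c_{B\infty}(0))^2$ is at least
\begin{enumerate}[(a)]
\item $(2(p-1)-o(1))\,\sigma^2\log\log n$, if $\mu$ is uniform on $[0,1]^p$ and $p\ge2$ is fixed;
\item $(1/2-o(1))\,\sigma^2\log n$, if $\mu$ is uniform on $\{(u,1-u):0\le u\le1\}$.
\end{enumerate}
\end{thm}

By \eqref{eq:split}, these are also lower bounds for $B_o$ times the total error. Part (a) matches the leading term $p\log\log n$ of Theorem \ref{thm:boxes} up to an absolute constant. Part (b) shows that the conjecture of \cite{HM} needs some assumption on the covariates or the learner.

The second example is an ordinary RF of stumps. Let $\xi$ and $\zeta$ be independent uniform signs, and take
\[
X=(\xi,\zeta,\zeta,\zeta,\zeta,\zeta),\qquad F(X)=2\xi+\zeta,\qquad\sigma=1,\qquad x=(1,-1,\ldots,-1).
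\]
Each tree draws $p/3=2$ distinct candidate features at random and makes the best CART split among them, if there is one. A given point has only three possible leaves, so $\Lambda\le9$. The learner is $2$-polyhedral.

\begin{thm}\label{thm:stumps}
There is an absolute constant $c>0$ with the following property. In this example, with regrown trees, either resampling scheme and any fixed $h\in[0,1]$,
\[
E\left(\hat F^c_{BB_o}(x)-H\right)^2\ge c\min\left(1,\frac mB\right)-o(1)\qquad\text{as }m,B\to\infty,
\]
uniformly over $B_o$ and over all functions $H$ of the data.
\end{thm}

With $m=B=B_o=n$ the right side of \eqref{eq:HM} tends to zero while the error does not. So \eqref{eq:HM} is false for regrown trees, however the infinite ensemble is defined. Theorems \ref{thm:regrown} and \ref{thm:stumps} together give the threshold in this example. If $m,B,B_o\to\infty$, and either $h>0$ or $m\le n^{1/3}$, the error tends to zero if and only if $m/B\to0$.

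The mechanism is simple. One third of the original trees split on $\xi$, so the infinite forest gives both $\xi$ and $\zeta$ a coefficient near $2/3$. A finite forest breaks this tie by an amount of order $B^{-1/2}$. Every second-stage tree sees the same imbalance, and with $m$ observations it reacts to imbalances of order $m^{-1/2}$.

\section{Conclusion}

We have shown that the logarithm in \eqref{eq:HM} can be removed for splits that ignore the responses, and reduced to $\log\log n$ for all axis-aligned trees under the covariate condition of Theorem \ref{thm:boxes}. When the splits of the correction are chosen from the bootstrap responses, the original ensemble may need more trees than each tree has observations, and increasing $B_o$ does not compensate.

Two questions remain open. The learner in Theorem \ref{thm:sharp} is designed to seek extreme responses, and we do not know whether CART itself attains $\log\log n$. Also, for regrown trees without smoothing, our bound on the total error requires small subsamples. We have not obtained such a bound for the full bootstrap.

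\appendix

\section{Proof of Theorem \ref{thm:main}}

Throughout the appendices, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, $|\cdot|$ is the Euclidean norm, and $C$ may change from line to line. We use the elementary bounds
\begin{equation}\label{eq:bin}
E\frac1{1+\mathrm{Bin}(d,u)}\le\frac1{(d+1)u},\qquad E\frac1{(1+\mathrm{Bin}(d,u))^2}\le\frac2{(d+1)(d+2)u^2}.
\end{equation}
Set $\tau_2=2L$ and $\tau_4=12L^2$.

\begin{lem}\label{lem:select}
Let $0\le a_k\le\bar a_k$ be random variables with $\sum_ka_k\le1$. Suppose that $(\bar a_k)$ is independent of $(\epsilon_k)$ and $E\sum_k\bar a_k\le\Lambda$. Then $E\sum_ka_kY_k^q\le\tau_q$ for $q=2,4$.
\end{lem}

\begin{proof}
Let $s=2\sigma^2\log\Lambda\ge0$. The density of $\epsilon_1^2$ is proportional to $u^{-1/2}e^{-u/(2\sigma^2)}$, so for $u\ge0$,
\[
E\sum_ka_k1\{\epsilon_k^2>s+u\}\le\Lambda P(\epsilon_1^2>s+u)\le P(\epsilon_1^2>u).
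\]
Thus the variable that equals $\epsilon_k^2$ with conditional probability $a_k$, and zero with the remaining probability, is stochastically smaller than $s+\epsilon_1^2$. Since $Y_k^2\le2(\|F\|_\infty^2+\epsilon_k^2)$,
\[
E\sum_ka_kY_k^q\le E\left[2(\|F\|_\infty^2+s+\epsilon_1^2)\right]^{q/2}\le\tau_q.\qedhere
\]
\end{proof}

We record three consequences. First, take $a_k=W_k$ and $\bar a_k=w_k$. Because $\lambda\ge1$, the definition \eqref{eq:Lambda} and Jensen's inequality give
\begin{equation}\label{eq:tree}
E\,T_x(Y,\Omega)^q,\quad E\,T_{X_j}(Y,\Omega)^q,\quad E[T_{X_j}(Y,\Omega)^q\mid j\notin I]\ \le\ \tau_q.
\end{equation}

Second, write $f_i^t=\sum_k\alpha^t_{ik}Y_k$ and $g_j^t=\sum_k\beta^t_{jk}Y_k$, where $\alpha^t$ and $\beta^t$ are the corresponding averages of tree weights. Let $V_i$ be any random variables with $0\le V_i\le w_i(x,\Omega')$ and $\sum_iV_i=1$. Then for $t\in\{B,\infty\}$,
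\begin{equation}\label{eq:two}
E\sum_{i,k}V_i\alpha^t_{ik}Y_k^q,\quad E\sum_iV_iY_{J_i}^q,\quad E\sum_{i,k}V_i\beta^t_{J_ik}Y_k^q\ \le\ \tau_q.
\end{equation}
To see this, let $a_k$ be the coefficient of $Y_k^q$. Obtain $\bar a_k$ by replacing $V_i$ by $w_i(x,\Omega')$ and each first-stage weight $W$ by its envelope $w$. In the three cases, $E\sum_k\bar a_k$ is at most the first, second and third entry of \eqref{eq:Lambda}. In the third case with $t=B$, we use that, given $J_i=j$ and the set of trees omitting $j$, each of their seeds has the law of $\Omega$ given $j\notin I$.

The weights of regrown and refitted trees both qualify as $V_i$. Applying \eqref{eq:two} and Jensen's inequality to the terms of \eqref{eq:resp} gives
\begin{equation}\label{eq:To}
E(T^o)^2\le9\tau_2=18L\quad(h=0),\qquad\Big\|\sum_iV_iy_i^t\Big\|_4\le C\sqrt L\quad(0\le h\le\sigma).
\end{equation}
For the term $hZ_i$, Lemma \ref{lem:select} is applied with $\sigma Z_i$ in the role of the responses.

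Third, let $B_j\sim\mathrm{Bin}(B,\pi)$ count the trees that omit $j$. Given the data and $B_j$, the mean square of $g_j^B-g_j^\infty$ is at most $2(1+B_j)^{-1}\sum_k\beta^\infty_{jk}Y_k^2$, including when $B_j=0$. By \eqref{eq:bin} and $2/\pi\le27/4$,
\begin{equation}\label{eq:cond}
E[(g_j^B-g_j^\infty)^2\mid X,Y]\le\frac{27}{4B}\sum_k\beta^\infty_{jk}Y_k^2,\qquad E[(f_i^B-f_i^\infty)^2\mid X,Y]\le\frac1B\sum_k\alpha^\infty_{ik}Y_k^2,
\end{equation}
the second being the usual variance bound for an average. The same argument with fourth moments, using the second half of \eqref{eq:bin} and then \eqref{eq:tree}, gives
\begin{equation}\label{eq:fourth}
\|f_i^B-f_i^\infty\|_4+\|g_j^B-g_j^\infty\|_4\le C\sqrt{L/B}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first claim follows from \eqref{eq:split} and \eqref{eq:To}. For refitted trees, with $V_i=W_i(x;y^*,\Omega')$,
\[
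\hat F^c_{B\infty}-\hat F^c_\infty=2(\hat F_B-\hat F_\infty)-E_{\Omega^o}\sum_iV_i(f_i^B-f_i^\infty)+E_{\Omega^o}\sum_iV_i(g^B_{J_i}-g^\infty_{J_i}).
\]
By \eqref{eq:tree}, the first term has mean square at most $4\tau_2/B$. Given the data, $(V,J)$ is independent of the first-stage seeds. Jensen's inequality, \eqref{eq:cond} and \eqref{eq:two} therefore bound the mean squares of the other two terms by $\tau_2/B$ and $27\tau_2/(4B)$. Hence
\[
E(\hat F^c_{B\infty}-\hat F^c_\infty)^2\le\left(3+\sqrt{27/4}\right)^2\frac{2L}B\le\frac{64L}B,
\]
and \eqref{eq:split} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:boxes}}

\begin{proof}
Let $R(u,v)$ be the smallest closed box containing $u$ and $v$. Put $\ell=\rho(1+2\log m)^p$ and $\psi_D(r)=\min\{1,1/(Dr)\}$. We first show that
\begin{equation}\label{eq:int}
\int\psi_D(\mu(R(u,v)))\,d\mu(v)\le\frac\ell D\qquad\text{for all }u\text{ and }1\le D\le m.
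\end{equation}
Let $\nu$ be the product measure and let $v\sim\nu$. Then $\nu(R(u,v))=r_1\cdots r_p$, where $r_s$ is the marginal mass of the closed interval between $u_s$ and $v_s$. The $r_s$ are independent. Considering the two sides of $u_s$ separately gives $P(r_s\le r)\le2r$, so $E\min(D,1/r_s)\le1+2\log D$. Since $c_1\le1$ and each $r_s\le1$,
\[
\psi_D(\mu(R(u,v)))\le\frac1{c_1}\psi_D(r_1\cdots r_p)\le\frac1{c_1D}\prod_{s=1}^p\min(D,1/r_s).
\]
Integrating and using $\mu\le c_2\nu$ proves \eqref{eq:int}.

Now fix seeds $\Omega,\Omega'$, with counts $N_k,N_k'$ and with $D,D'$ distinct indices. A leaf containing $z$ and $X_k$ contains $R(z,X_k)$. Hence, for any set $S$ of at most three indices that includes $k$,
\[
w_k(z,\Omega)\le\frac{N_k}{1+\#\{l\in I\setminus S:X_l\in R(z,X_k)\}}.
\]
Condition on $(X_l)_{l\in S}$, and let $z$ be $x$ or one of these covariates. The count in the denominator is binomial with $d\ge\max(D-3,0)$ trials, and $(d+1)(d+2)\ge2D^2/9$. By \eqref{eq:bin}, the conditional $L^2$ norm of $w_k(z,\Omega)$ is at most $3N_k\psi_D(\mu(R(z,X_k)))$. The same holds for $\Omega'$.

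Fix $i$ and $j$, possibly equal. For $k\notin\{i,j\}$, take $S=\{i,j,k\}$ and apply the conditional Cauchy--Schwarz inequality. Integrating by \eqref{eq:int}, first over $X_k$ and then over $X_i$, gives
\[
E[w_i(x,\Omega')w_k(X_j,\Omega)\mid\Omega,\Omega']\le\frac{3N_i'\ell}{D'}\cdot\frac{3N_k\ell}D.
\]
For $k\in\{i,j\}$ we use $w_k\le1$ instead. Summing over $k$,
\[
E[w_i(x,\Omega')\lambda(X_j,\Omega)\mid\Omega,\Omega']\le\frac{3N_i'\ell}{D'}\left(2+\frac{3m\ell}D\right).
\]
Finally, $m^2\le D\sum_kN_k^2$ and $E\sum_kN_k^2\le2m$, so $E(m/D)\le2$. This remains true given $1\notin I$, when the resample is drawn from $n-1$ observations. Summing over $i$, with $j=i$ or $j=1$, bounds each entry of \eqref{eq:Lambda} by $6\ell(2+6\ell)\le48\ell^2$. The bound on $L$ follows because $1+2\log48<9$.
\end{proof}

\section{Proof of Theorem \ref{thm:regrown}}\label{app:regrown}

In this appendix, second-stage response vectors are restricted to the resampled indices. For a standard normal vector $Z$ and any function $\phi$,
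\begin{equation}\label{eq:shift}
\left(E\phi(u+hZ)-E\phi(v+hZ)\right)^2\le\frac{|u-v|^2}{2h^2}\,E\left[\phi(u+hZ)^2+\phi(v+hZ)^2\right].
\end{equation}
This is the standard Hellinger bound. If $p_u,p_v$ are the two densities, it follows from the Cauchy--Schwarz inequality on factoring $p_u-p_v$, since
\[
\int(\sqrt{p_u}-\sqrt{p_v})^2=2-2e^{-|u-v|^2/(8h^2)}\le\frac{|u-v|^2}{4h^2}.
\]
By \eqref{eq:split}, \eqref{eq:tree} and \eqref{eq:To}, the total error is at most
\[
CL/B+CL/B_o+2E(G_B-G_\infty)^2.
\]
Since $L\ge\sigma^2\ge h^2$, only the last term needs attention.

\begin{proof}[Proof of part (a)]
The difference $y^B-y^\infty$ does not involve $Z$ and has at most $m$ coordinates. By \eqref{eq:fourth}, $\big\||y^B-y^\infty|^2\big\|_2\le CmL/B$. Apply \eqref{eq:shift} conditionally on everything except $Z$. Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{eq:To} then give
\[
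E(G_B-G_\infty)^2\le\frac1{2h^2}E\left[|y^B-y^\infty|^2\left(T_x(y^B,\Omega')^2+T_x(y^\infty,\Omega')^2\right)\right]\le\frac{CmL^2}{h^2B}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Here the noise in the resampled residuals takes the place of $Z$. By rescaling we may take $\sigma=1$.

{\em Step 1: separating the residual noise from the forest.} Take two independent second-stage seeds, labeled $s=1,2$, with resampled sets $I^s$, residual indices $J^s$ and responses $y^{t,s}$. Let $\Delta_s$ be the prediction of tree $s$ from $y^{B,s}$ minus its prediction from $y^{\infty,s}$. Then
\[
E(G_B-G_\infty)^2=E\Delta_1\Delta_2.
\]
Let $S=\{J_i^s:i\in I^s,\ s=1,2\}$. Form $\tilde Y$ by replacing the $\epsilon_j$, $j\in S$, by independent copies. Compute $\tilde f^t$ and $\tilde g^t$ from $\tilde Y$ with the same first-stage seeds, and put
\[
\tilde y_i^{t,s}=\tilde f_i^t+Y_{J_i^s}-\tilde g^t_{J_i^s}.
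\]
The middle term is the original response. Define $\tilde\Delta_s$ from these vectors in the same way as $\Delta_s$.

Let $\mathcal G$ be generated by the covariates, $\tilde Y$ and all seeds. The pair $(X,\tilde Y)$ has the law of the data and is independent of the seeds. Given $\mathcal G$, the $\epsilon_j$, $j\in S$, are independent standard normals.

Let $\mathcal D_s$ be the event that the $J_i^s$, $i\in I^s$, are distinct. Let $\mathcal D$ be the event that all these indices, for both seeds together, are distinct. Then $P(\mathcal D_s^c)\le m^2/n$ and $P(\mathcal D^c)\le2m^2/n$. Given $\mathcal G$, each $\tilde y^{t,s}$ is Gaussian with identity covariance on $\mathcal D_s$, and the vectors for $s=1$ are independent of those for $s=2$ on $\mathcal D$.

The variable $\delta=\max_s|\tilde y^{B,s}-\tilde y^{\infty,s}|$ is $\mathcal G$-measurable. By \eqref{eq:fourth}, its $L^4$ norm given the second-stage seeds is at most
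\[
\bar\delta=C\sqrt{mL/B}.
\]

Let $M=\|F\|_\infty+\sqrt{18\log n}$, let $M^*$ be the largest of the $|Y_i|$ and $|\tilde Y_i|$, and let $\mathcal E=\{M^*\le M\}$. All second-stage responses and predictions are bounded by $3M^*$. Since $P(\mathcal E^c)\le4n^{-8}$ and $E(M^*)^4\le CnM^4$,
\begin{equation}\label{eq:tail}
E[(M^*)^21_{\mathcal E^c}]\le CM^2n^{-3}.
\end{equation}

A first-stage tree is affected by the replacement only if its resample meets $S$. Given $S$, this has probability at most $q_0=3m^2/n$, even conditionally on the tree omitting a specified index. On $\mathcal E$, each of $|f_i^t-\tilde f_i^t|$ and $|g_j^t-\tilde g_j^t|$ is at most $2M$ times the fraction of the averaged trees whose resample meets $S$. For $t=\infty$ this fraction is at most $q_0$. For $t=B$ its second moment is at most $q_0^2+2q_0/(\pi B)$, by \eqref{eq:bin}. Summing squares over coordinates, $s$ and $t$, we obtain a function $\eta$ of the seeds such that $|y^{t,s}-\tilde y^{t,s}|\le\eta$ on $\mathcal E$. Its second moment given the second-stage seeds is at most
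\begin{equation}\label{eq:eta}
\bar\eta^2=CM^2\left(\frac{m^5}{n^2}+\frac{m^3}{nB}\right).
\end{equation}

{\em Step 2: the main term.} The predictions from $\tilde y^{t,s}$ have $L^4$ norm at most $C\sqrt L$. This follows from \eqref{eq:two}, applied to $\tilde Y$ for the first and last terms of $\tilde y^{t,s}$ and to $Y$ for the middle term. By conditional independence and \eqref{eq:shift} with $h=1$, as in part (a),
\[
E[\tilde\Delta_1\tilde\Delta_21_{\mathcal D}]\le\frac12\sum_sE\left[1_{\mathcal D}\,E(\tilde\Delta_s\mid\mathcal G)^2\right]\le CL\bar\delta^2\le\frac{CmL^2}B.
\]

{\em Step 3: the cost of the replacement.} Let $\mathcal H_s$ be the union of the hyperplanes for seed $s$, and define
\[
\chi_s(r)=r+6M\sum_{t\in\{B,\infty\}}1\{\mathrm{dist}(\tilde y^{t,s},\mathcal H_s)\le r\}.
\]
On a ball that misses $\mathcal H_s$ the weights are constant, so the prediction is $1$-Lipschitz there. On $\mathcal E$, any two predictions differ by at most $6M$. Hence, on $\mathcal E$,
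\[
|\tilde\Delta_s|\le\chi_s(\delta),\qquad|\Delta_s-\tilde\Delta_s|\le2\chi_s(\eta).
\]
A Gaussian vector with identity covariance lies within $r$ of a given hyperplane with probability at most $r$. So on $\mathcal D_s$ we have $E(\chi_s(r)\mid\mathcal G)\le CMKr$ for every $\mathcal G$-measurable $r\ge0$. Expanding the product and using conditional independence on $\mathcal D$,
\[
E\left[|\Delta_1\Delta_2-\tilde\Delta_1\tilde\Delta_2|1_{\mathcal D\cap\mathcal E}\right]\le CM^2K^2(\bar\eta\bar\delta+\bar\eta^2)\le C(\bar\delta^2+M^4K^4\bar\eta^2).
\]

{\em Step 4: repeated indices.} On $(\mathcal D_1\setminus\mathcal D)\cap\mathcal E$ we use $|\Delta_1\Delta_2|\le6M(\chi_1(\delta)+2\chi_1(\eta))$, and symmetrically on $(\mathcal D_2\setminus\mathcal D)\cap\mathcal E$. The events $\mathcal D_1$ and $\mathcal D_2$ are independent, so both fail with probability at most $m^4/n^2$. As $\mathcal D_1$, $\mathcal D_2$ and $\mathcal D$ depend only on the second-stage seeds,
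\[
E\left[|\Delta_1\Delta_2|1_{\mathcal D^c\cap\mathcal E}\right]\le CM^2K\frac{m^2}n(\bar\delta+\bar\eta)+36M^2\frac{m^4}{n^2}\le C\left(\bar\delta^2+\bar\eta^2+M^4K^2\frac{m^4}{n^2}\right).
\]

Adding Steps 2 to 4, and using \eqref{eq:tail} on $\mathcal E^c$, gives
\[
E(G_B-G_\infty)^2\le\frac{CmL^2}B+CM^6K^4\left(\frac{m^5}{n^2}+\frac{m^3}{nB}\right).
\]
Here $M^6\le C\log^3n$. The condition $K^4m^2\log^3n\le n$ makes the term containing $m^3/(nB)$ at most $Cm/B$, which proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Take $\sigma=1$. Let $k_m$ be the number of minimal points in the second-stage subsample, and let $i_+$ and $i_-$ be those with the largest and smallest $\epsilon_{J_i}$. For refitted trees, the two outcomes of the coin give the predictions $y^B_{i_+}$ and $y^B_{i_-}$. For regrown trees, they give the largest and smallest $y_i^B$ over the minimal points. Retaining only the variance due to the coin, in both cases
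\[
E\,\mathrm{Var}_{\Omega^o}T^o\ge\tfrac14\|y^B_{i_+}-y^B_{i_-}\|_2^2.
\]
Use the construction of Step 1 in Appendix \ref{app:regrown}, which applies to any learner, with the present seed as $s=1$. Since $m\le n^{1/4}$, \eqref{eq:tail} and \eqref{eq:eta} show that replacing $y^B$ by $\tilde y^B$ changes this norm by $o(1)$, uniformly in $B$.

We can write $\tilde y_i^B=b_i+\epsilon_{J_i}$ with $b_i$ measurable with respect to $\mathcal G$. On $\mathcal D_1$ and given $\mathcal G$, each of $i_+$ and $i_-$ is uniform on the minimal points, so $b_{i_+}-b_{i_-}$ has conditional mean zero. Let $e(k)\ge0$ be the expected maximum of $k$ independent standard normals, so that $e(k)\sim\sqrt{2\log k}$. Then
\[
\|\tilde y^B_{i_+}-\tilde y^B_{i_-}\|_2\ge E[(\tilde y^B_{i_+}-\tilde y^B_{i_-})1_{\mathcal D_1}]=2E[e(k_m)1_{\mathcal D_1}],
\]
and $P(\mathcal D_1)\to1$.

For $m$ independent uniform points in $[0,1]^p$, $p\ge2$, it is known that $Ek_m\sim(\log m)^{p-1}/(p-1)!$ \cite{BNS} and $\mathrm{Var}\,k_m=O((\log m)^{p-1})$ \cite{Bai}. Thus $\log k_m/\log\log n\to p-1$ in probability, which gives (a). In case (b) every point is minimal, so $k_m=m$ and $2\log m\sim\frac12\log n$.
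\end{proof}

\section{Proof of Theorem \ref{thm:stumps}}

\begin{proof}
Put $u=\min(1,\sqrt{m/B})$. By passing to subsequences we may assume that $u$ is bounded away from zero, since the claim is trivial when $u\to0$. Note that $L$ is bounded in this example.

For a given resample write $\langle a\rangle=m^{-1}\sum_iN_ia_i$ and $\kappa=m^{-2}\sum_iN_i^2$. We have $E\kappa\le2/m$ and $E\sum_iN_i^3\le5m$. A split on $s\in\{\xi,\zeta\}$ has leaf values and gain
\begin{equation}\label{eq:gain}
\frac{\langle y\rangle\pm\langle sy\rangle}{1\pm\langle s\rangle}\qquad\text{and}\qquad\frac{(\langle sy\rangle-\langle s\rangle\langle y\rangle)^2}{1-\langle s\rangle^2}.
\end{equation}
Let $\theta$ indicate that $\xi$ is a candidate feature, so that $P(\theta=1)=1/3$. A copy of $\zeta$ is always a candidate.

{\em Step 1: the original ensemble.} Given the counts, the five variables
\[
\langle\xi\rangle,\quad\langle\zeta\rangle,\quad\langle Y\rangle,\quad\langle\xi Y\rangle-2,\quad\langle\zeta Y\rangle-1
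\]
are centered, with second moments $O(\kappa)$ and fourth moments $O(\kappa^2)$. If all five are below $1/10$ in absolute value, then by \eqref{eq:gain} the tree splits on $\xi$ exactly when $\theta=1$. It then differs from $2\theta\xi+(1-\theta)\zeta$ by at most a constant times the largest of the five absolute values.

The complementary event has conditional probability $O(\kappa^2)$. Given counts and covariates, each of the at most five possible leaf values is normal with bounded mean and variance. By the Cauchy--Schwarz inequality, this event contributes $O(\kappa)$ to the mean squared difference. So the largest difference between the tree and $2\theta\xi+(1-\theta)\zeta$ over the four support points has mean square $O(1/m)$. As $\pi\ge8/27$, the same holds given $j\notin I$.

Let $\Theta=(2B/9)^{-1/2}\sum_{b=1}^B(\theta_b-1/3)$, which is asymptotically standard normal and independent of the data. Averaging over trees, which are independent given the data, we find on the four support points
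\begin{equation}\label{eq:first}
\hat F_\infty=\tfrac23(\xi+\zeta)+O(m^{-1/2}),\qquad\hat F_B-\hat F_\infty=\frac{\sqrt2\,\Theta}{3\sqrt B}(2\xi-\zeta)+O((mB)^{-1/2}).
\end{equation}
The remainders are in $L^2$, with absolute constants. Likewise, using \eqref{eq:fourth}, $g_j^t-\frac23(\xi_j+\zeta_j)\to0$ in $L^2$ for both values of $t$.

{\em Step 2: a second-stage tree.} From now on $N_i$, $\langle\cdot\rangle$ and $\theta$ refer to a second-stage seed. Put $R_i^t=y_i^t-f_i^t$. Given the data, the first-stage seeds and the counts, the pairs $(R_i^B,R_i^\infty)$ are independent and identically distributed. We have $Y_j-\frac23(\xi_j+\zeta_j)=\frac43\xi_j+\frac13\zeta_j+\epsilon_j$. By Step 1 and the law of large numbers, $R_i^t$ therefore has conditional mean $\bar r^t=o_P(1)$ and conditional variance $26/9+h^2+o_P(1)$. Its conditional third absolute moment is $O_P(1)$ by \eqref{eq:tree}, and $R_i^B-R_i^\infty$ has conditional second moment $o_P(1)$.

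It follows that $\langle y^B\rangle=o_P(1)$ and $\langle sy^B\rangle=2/3+o_P(1)$ for $s=\xi,\zeta$, while $\langle s\rangle=O_P(m^{-1/2})$. The square root of the gain in \eqref{eq:gain} is thus $\langle sy^B\rangle+o_P(m^{-1/2})$. With $Q_t=\sqrt m\,\langle(\xi-\zeta)y^t\rangle$, the prediction at $x$ is
\begin{equation}\label{eq:pred}
T^o=-\tfrac23+\tfrac43\,\theta\,1\{Q_B+o_P(1)>0\}+o_P(1).
\end{equation}
The conditional mean and variance of $\sqrt m\,\langle(\xi-\zeta)(R^B-R^\infty)\rangle$ are both $o_P(1)$. Also $\langle(\xi-\zeta)(2\xi-\zeta)\rangle=3+O_P(m^{-1/2})$. So \eqref{eq:first} gives
\begin{equation}\label{eq:Q}
Q_B=Q_\infty+\sqrt{2m/B}\;\Theta+o_P(1).
\end{equation}

{\em Step 3: near ties are common.} Write
\[
Q_\infty=\sqrt m\,\langle(\xi-\zeta)(f^\infty+\bar r^\infty)\rangle+\frac1{\sqrt m}\sum_iN_i(\xi_i-\zeta_i)(R_i^\infty-\bar r^\infty).
\]
The first term is a function of the data and the counts. Since $(\xi-\zeta)(\xi+\zeta)=0$, \eqref{eq:first} shows that it is $o_P(1)$ plus a term whose $L^2$ norm is bounded by an absolute constant.

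Given the data and the counts, the second term is a sum of independent centered variables, with variance
\[
\left(\tfrac{26}9+h^2+o_P(1)\right)\frac1m\sum_iN_i^2(\xi_i-\zeta_i)^2.
\]
The last factor is at least $\langle(\xi-\zeta)^2\rangle=2+o_P(1)$ and has mean at most $4$. The third absolute moments of the summands add up to $O_P(m^{-1/2})$.

By Markov's inequality there is an absolute $C_0$ such that, with probability at least $1/2-o(1)$, the conditional mean of $Q_\infty$ lies in $[-C_0,C_0]$ and its conditional variance lies in $[1,C_0]$. The Berry--Esseen theorem, applied conditionally, now gives an absolute $c_0>0$ with
\[
P(|Q_\infty|<u)\ge c_0u-o(1).
\]

{\em Step 4: conclusion.} Let $\mathcal A_\pm=\{\pm\Theta\ge1\}$. These events are independent of the data and the second-stage seeds, and each eventually has probability at least $1/7$. By \eqref{eq:Q}, $Q_B\ge Q_\infty+\sqrt2u-o_P(1)$ on $\mathcal A_+$ and $Q_B\le Q_\infty-\sqrt2u+o_P(1)$ on $\mathcal A_-$. The variable $\theta$ is independent of $(Q_\infty,\Theta)$, and $T^o$ is bounded in $L^4$ by \eqref{eq:To}. We may therefore take expectations in \eqref{eq:pred} to obtain
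\begin{align*}
E[T^o\mid\mathcal A_+]&\ge-\tfrac23+\tfrac49P(Q_\infty>-u)-o(1),\\
E[T^o\mid\mathcal A_-]&\le-\tfrac23+\tfrac49P(Q_\infty\ge u)+o(1).
\end{align*}
By \eqref{eq:first}, $\hat F_B(x)\to0$ in $L^2$. So for every $B_o$,
\[
E[\hat F^c_{BB_o}(x)\mid\mathcal A_-]-E[\hat F^c_{BB_o}(x)\mid\mathcal A_+]\ge\tfrac49c_0u-o(1).
\]
We may assume that $H$ is square integrable, and then $E[H\mid\mathcal A_+]=E[H\mid\mathcal A_-]$. Hence the conditional mean of $\hat F^c_{BB_o}(x)-H$ is at least $\frac29c_0u-o(1)$ in absolute value on one of the two events. Jensen's inequality on that event gives
\[
E\left(\hat F^c_{BB_o}(x)-H\right)^2\ge\tfrac17\left(\tfrac29c_0\right)^2u^2-o(1).\qedhere
\]
\end{proof}

\end{document}
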